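# Automatic Calibration of Confidence Bands for Concave Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $n$ independent points under the graph of an unknown concave function $g$ of $p$ variables. Their density is unknown, and is positive and Lipschitz near the graph. The usual confidence limits based on the convex-hull or DEA estimator need a curved, twice differentiable boundary and a well-chosen subsample size or bandwidth. We give a procedure that needs neither. It selects one of any countable list of candidate limits and translates it on each of $J$ cells of an interior cube. Uniformly over concave boundaries, the coverage probability averaged over each cell tends to the nominal level. The integrated quantile loss is at most $1+o(1)$ times that of the best candidate, plus a complexity term and $J/n$, up to logarithms. The term $J/n$ cannot be avoided. This yields an automatic choice of the subsample size and of the correction factor of the translation bootstrap. It also yields bands that remain valid for nonsmooth boundaries and shrink at nearly the rate $1/n$ for parametric ones. The construction rests on an exact finite-sample identity.

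*Key words and phrases.* Adaptive confidence band, average coverage, convex-hull, data envelopment analysis, frontier function, oracle inequality, subsampling.

*AMS subject classifications.* Primary 62G15; secondary 62G05, 62G09.

## 1 Introduction

Suppose that $Z_i=(X_i,Y_i)$, $1\le i\le n$, are drawn independently from a density $f$ supported on
$$G=\{(x,y)\in[0,1]^p\times\mathbb R:\ 0\le y\le g(x)\},$$
where $g$ is concave. In productivity analysis $g(x)$ is the largest output obtainable from the inputs $x$. The convex-hull estimator $\hat g_n$ is the least nonnegative concave function on $[0,1]^p$ with $\hat g_n(X_i)\ge Y_i$ for all $i$. Its monotone version is the estimator of data envelopment analysis (DEA). The rate of convergence is $n^{-2/(p+2)}$; see Korostelev, Simar and Tsybakov (1995) and Kneip, Park and Simar (1998).

At points where $g$ has a nonsingular continuous Hessian, the limit distribution was found by Gijbels, Mammen, Park and Simar (1999) for $p=1$ and by Jeong and Park (2004) for all $p$. Park, Jeong and Simar (2010) treated conical hulls. Using these limits requires an estimate of the curvature. Jeong and Park discussed two alternatives and named the obstacle to each. There was no automatic choice of the subsample size for subsampling, and no value for the correction factor in the translation bootstrap of Hall and Park (2002). Consistent bootstraps were later established by Kneip, Simar and Wilson (2008, 2011), and rules for the subsample size were studied by Bickel and Sakov (2008) and Simar and Wilson (2011). The guarantees for DEA in this work are pointwise limits at a fixed smooth boundary. We know of no optimality theorem for a choice of subsample size in this problem.

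Our aim is to select and calibrate such procedures from the data, with no smoothness condition on $g$ beyond concavity. We work on an interior cube $D$, divided into $J$ cells, and assume that $f$ is positive and Lipschitz near the boundary. Theorem 2 constructs, from any countable list of candidates, a confidence limit with two properties.

* Its coverage probability, averaged over any cell with the boundary density as weight, is asymptotically nominal. The mean error over the cells is $O(n^{-2/(p+2)})$, uniformly in $g$ and in the list.
* Its integrated quantile loss satisfies an oracle inequality with leading constant tending to one.

The cells may have side $n^{-1/(p+2)}$ times a power of $\log n$. With such cells and the hull as sole candidate, we recover at smooth points the interval one would use if the limit distribution were known (Corollary 1). With large cells the band adapts to smoothness, additivity or parametric form, although its validity depends on none of these (Corollary 3). Theorem 3 shows that averaging is necessary, and that our trade-off between width and cell size is optimal up to logarithms.

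The idea is that the errors of a boundary estimator can be cross-validated, although $g$ is never observed. A new observation can fall at height $t$ above an estimate only where the error of the estimate exceeds $t$. Near the boundary, the *density* of the held-out residuals is therefore nearly proportional to the *survival function* of the errors.

Several ingredients come from earlier work. Our selection criterion is an excess mass in the sense of Hartigan (1987) and Müller and Sawitzki (1991). The oracle inequality plays the role that Stone's (1984) theorem plays for bandwidths. Counting extreme points to estimate the *mean* error goes back to Efron (1965); see also Reiß and Selk (2017) and Last and Molchanov (2026). The proof of Theorem 1 uses exchangeability as in conformal prediction (Vovk, Gammerman and Shafer, 2005), together with a support-line calculation like that of Soloff, Xiang and Fithian (2024). Average coverage was introduced by Wahba (1983) and Nychka (1988). In Gaussian regression it permits adaptation only over a limited range of smoothness (Cai, Low and Ma, 2014). For boundaries no such limit appears.

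Section 2 contains the identity, the construction and the lower bounds. Section 3 treats the choice of tuning parameters, adaptation, and a version without sample splitting.

## 2 Main results

**2.1. Definitions and basic properties.** Fix a closed cube $D\subset(0,1)^p$ with sides parallel to the axes, a level $\alpha\in(0,1)$, and $B\ge1$ such that $D'=D+[-1/B,1/B]^p\subset[0,1]^p$. Write $f_0(x)=f(x,g(x))$.

ASSUMPTION (A1). The function $g$ is nonnegative and concave on $[0,1]^p$, and $f$ vanishes outside $G$. □

ASSUMPTION (A2). On $D'$ both $g$ and $f_0$ take values in $[1/B,B]$. The density $f$ is $B$-Lipschitz on $\{(x,y):x\in D',\ g(x)-1/B\le y\le g(x)\}$. □

Let $\mathcal P$ be the class of these distributions. It allows corners, ridges and flat pieces. Our procedures do not use $B$. Unless stated otherwise, the constants $c,C$ and those implied by $O(\cdot)$ depend only on $p,D,B,\alpha$, and $n$ exceeds a number depending only on these. Being concave and bounded on $D'$, the function $g$ is $C$-Lipschitz on a fixed neighborhood of $D$. Hence $f_0$ is $C$-Lipschitz on $D$.

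For a cube $Q\subset D$ put
$$\lambda_Q=\int_Qf_0,\qquad \nu_Q(dx)=\lambda_Q^{-1}f_0(x)1_Q(x)\,dx .$$
Thus $\nu_Q$ is the input distribution of the nearly efficient firms in $Q$. If $g(X)-Y$ is independent of $X$, it is simply the law of $X$ given $X\in Q$. For a random function $U$ define
$$\mathrm{miss}_Q(U)=\int P\{U(x)<g(x)\}\,\nu_Q(dx).$$
We want this to equal $\alpha$. The choices $\alpha=\beta$ and $\alpha=1-\beta$ give the upper and lower limits of a band of level $1-2\beta$.

Accuracy is measured by the quantile loss
$$R(u)=\int_D\rho(u-g)f_0,\qquad \rho(z)=\alpha z_++(1-\alpha)z_-=\alpha z+z_- .$$
It is comparable to $\int_D|u-g|$. The losses of the two limits of a band add up to $\beta$ times the integrated interval score of Gneiting and Raftery (2007), which is the width plus a penalty for missing.

By (A2), if $u\ge g-\varepsilon$ on $Q$ with $\varepsilon\le1/B$, then
$$P\{X\in Q,\ Y>u(X)\}=(1+O(\varepsilon))\int_Q(g-u)_+f_0. \tag{2.1}$$
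We also need two standard estimates. Write $e_n=g-\hat g_n\ge0$.

LEMMA 1. *Uniformly over $\mathcal P$ and $0<t\le1$,*
$$E\int_De_n\le Cn^{-2/(p+2)},\qquad P\Big\{\sup_De_n>t\Big\}\le Ct^{-p}\exp(-cnt^{p+1}).$$

PROOF. Let $x\in D$ and $0<r\le c$. Let $\ell$ be a supporting affine function of $g$ at $x$, and let $\delta_r(x)$ be the maximum of $\ell-g$ on $x+[-r,r]^p$. Split this cube into its $2^p$ orthants. Let $T_o$ be the least value of $g(X_i)-Y_i$ with $X_i$ in orthant $o$, and $T_o=\infty$ if there is no such point.

The convex hull of any points, one from each orthant, contains $x$. Since also $e_n(x)\le B$,
$$e_n(x)\le\delta_r(x)+\max_o\min(T_o,B).$$
By (A2), $P(T_o>s)\le\exp(-cnr^ps)$ for $s\le B$. Hence
$$Ee_n(x)\le\delta_r(x)+C/(nr^p). \tag{2.2}$$

Let $b_1,\dots,b_p$ be the coordinate vectors. The cube lies in the convex hull of the points $x\pm prb_l$, so
$$\delta_r(x)\le\sum_l\{2g(x)-g(x+prb_l)-g(x-prb_l)\}.$$
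The integral of the $l$th term along a segment in direction $b_l$ reduces to two end terms. Each is $O(r^2)$ because $g$ is Lipschitz. Thus $\int_D\delta_r\le Cr^2$, and $r=cn^{-1/(p+2)}$ gives the first bound.

For the second, cover a neighborhood of $D$ by a grid of cubes of side $ct$. Outside an event of the stated probability, each grid cube carries an observation within $t/2$ of the boundary. With $r=2ct$ every orthant contains a grid cube, and $\delta_r\le t/2$ if $c$ is small. □

LEMMA 2. *Let $A_j$ be countably many sets, and let $\sum_je^{-\pi_j}\le1$. Let $N_j$ count the points of an i.i.d. sample of size $k$ in $A_j$. For $0<\eta\le1$ and $z>0$, with probability at least $1-2e^{-z}$,*
$$|N_j-kP(A_j)|\le\eta kP(A_j)+(\pi_j+z)/\eta\quad\text{for all }j.$$

PROOF. We have $E\exp[\pm\eta\{N_j-kP(A_j)\}]\le\exp\{\eta^2kP(A_j)\}$. Apply Markov's inequality and sum over $j$. □

**2.2. An exact identity.** Fix a cube $Q$, a bounded measurable function $u$ on $Q$, a slope $a>0$ and a number $t_0$. The observations with $X_i\in Q$ have residuals $W_i=Y_i-u(X_i)$. For the others put $W_i=-\infty$. Let $V$ be uniform on $(0,1)$ and independent of the data. Define
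$$K(t)=at+\#\{i:W_i>t\}\quad(t\ge t_0),\qquad T=\max\{t:K(t)\le\min K+V\}. \tag{2.3}$$
The function $K$ is right-continuous, has slope $a$, and jumps down at the residuals. Both extrema are therefore attained. The next theorem uses neither (A1) nor (A2).

THEOREM 1. *(i) If the data are $k$ independent observations from any density $f$, then*
$$E\int_Qf(x,u(x)+T)\,dx=\frac{a(1-\theta)}{k+1},\qquad\text{where }\ 0\le\theta\le P\{K(t_0)\le\min K+1\}.$$

*(ii) Let the data be a Poisson process on $Q\times\mathbb R$ with intensity $nf_0(x)1\{y\le g(x)\}$, where $g$ is any bounded measurable function and $0<\lambda_Q<\infty$. Take $a=\alpha n\lambda_Q$ and $t_0=-\infty$. Then, for every $n$ and $u$,*
$$\mathrm{miss}_Q(u+T)=\alpha .$$

PROOF. Condition on the data and put $F(w)=\min_{t\ge w}K(t)-\min K$. This function is continuous and piecewise linear, and increases from $0$ to $\infty$. Its slope is $a$ where $K(w)<K(t)$ for all $t>w$, and zero elsewhere, apart from break points. Since $T\ge w$ exactly when $F(w)\le V$, the conditional density of $T$ is $a1_A$, where
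$$A=\{w>t_0:\ K(w)<K(t)\text{ for all }t>w,\ \ K(w)<\min K+1\}.$$

An additional residual at $w$ changes $K(t)$ into $K^+(t)=K(t)+1\{t<w\}$. So $A$ is precisely the set of $w>t_0$ at which an additional residual would be the unique minimizer of $K^+$.

In (i) the residuals have the possibly defective density $q(w)=\int_Qf(x,u(x)+w)\,dx$. With one more independent observation we obtain
$$Eq(T)=a\int P(w\in A)\,q(w)\,dw=aP\{W_{k+1}\text{ is the unique minimizer of }K^+\}.$$
Every minimizer of $K^+$ is $t_0$ or a residual, and ties have probability zero. Let $\theta$ be the probability that $t_0$ is the minimizer. By exchangeability, the last probability in the display is $(1-\theta)/(k+1)$. The bound on $\theta$ follows from $K\le K^+\le K+1$.

In (ii) the residuals form a Poisson process of intensity $q(w)=n\lambda_Q\nu_Q\{u+w\le g\}$. As $\alpha<1$, almost surely $K(t)\to\infty$ when $|t|\to\infty$, and exactly one residual minimizes $K$. The Mecke equation (Last and Penrose, 2017, Theorem 4.1) says that the expected number of such residuals is $\int P(w\in A)q(w)\,dw$. This integral is therefore one, and $Eq(T)=a$. Finally $\nu_Q\{u+T=g\}=0$ almost surely, because $T$ has a density. □

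**2.3. Selection and calibration.** We return to i.i.d. data from $\mathcal P$. Put
$$\tau=n^{-1/(p+2)},\qquad\eta=1/\log n,\qquad k=\lfloor n\eta\rfloor,\qquad n_1=n-2k .$$
Split the sample into parts $\mathcal X_1,\mathcal X_2,\mathcal X_3$ of sizes $n_1,k,k$. Let $J_0$ be the largest power of $2^p$ not exceeding $n\tau^2\eta^5$. Divide $D$ into $J_0$ equal cubes, called fine cells. Their side is of order $\tau\log^{5/p}n$. Let $J\le J_0$ be any power of $2^p$, possibly $1$, and let $\mathcal Q$ be the partition of $D$ into $J$ equal cubes.

*Step 1: candidates.* Let $\hat g$ be the convex-hull estimator from $\mathcal X_1$, and put $e=g-\hat g$. Let $u_1=\hat g,u_2,u_3,\dots$ be finitely or countably many measurable functions on $D$, built from $\mathcal X_1$ in any way. Give them weights $\pi_j$ with $\sum_j\exp(-\pi_j)\le1$ and $\pi_1\le\log n$. Truncate them to
$$v_j=\min\{\max(u_j,\hat g),\ \hat g+\tau\}.$$

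*Step 2: selection.* For a fine cell $Q'$, let $N_{Q'}$ count the points of $\mathcal X_2$ with $X_i\in Q'$ and $\hat g(X_i)-\tau^2<Y_i\le\hat g(X_i)$. On $Q'$ set $\hat f_0=\max(N_{Q'},1)/(k\tau^2|Q'|)$, where $|Q'|$ is the volume. Let $v=v_{\hat\jmath}$, where $\hat\jmath$ minimizes
$$\alpha k\int_Dv_j\hat f_0+\#\{Z_i\in\mathcal X_2:\ X_i\in D,\ Y_i>v_j(X_i)\}+\pi_j/\eta .$$

*Step 3: calibration.* For $Q\in\mathcal Q$ put $\hat\lambda_Q=\int_Q\hat f_0$. Compute $K_Q$ and $T_Q$ from $\mathcal X_3$ by (2.3), with $u=v$, $a=\alpha(k+1)\hat\lambda_Q$ and $t_0=-\eta$. The confidence limit is
$$U(x)=v(x)+T_Q,\qquad x\in Q.$$

Let $\mathcal E_1=\{\sup_De\le\tau\}$. By Lemma 1, $P(\mathcal E_1^c)\le n^{-5}$. On $\mathcal E_1$ the function $g$ lies between the truncation limits, so
$$|v_j-g|\le\tau,\qquad R(v_j)\le R(u_j). \tag{2.4}$$

LEMMA 3. *On $\mathcal E_1$, with probability at least $1-4n^{-5}$ given $\mathcal X_1$, we have $\hat f_0=(1+O(\eta))f_0$ on $D$ and*
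$$R(v)\le(1+C\eta)\inf_j\Big\{R(u_j)+C\frac{(\pi_j+\log n)\log^2n}{n}\Big\}. \tag{2.5}$$

PROOF. The conditional mean of $N_{Q'}$ is $(1+O(\eta))k\tau^2\lambda_{Q'}$, which is at least $c\eta^{-4}$. By Lemma 2 with weights $\log J_0$ and $z=5\log n$, all these counts have relative error $O(\eta)$. Also $f_0$ varies by $O(\eta)$ over a fine cell. This proves the first claim.

Let $N_j$ be the count in the selection criterion, and put $\Gamma_j=\alpha k\int_D(v_j-g)\hat f_0+N_j$. Then $\hat\jmath$ minimizes $\Gamma_j+\pi_j/\eta$. Apply Lemma 2 again, and use (2.1) and $\rho(z)\ge c|z|$. This gives
$$|\Gamma_j-kR(v_j)|\le C\eta kR(v_j)+(\pi_j+5\log n)/\eta\quad\text{for all }j .$$
Consequently
$$(1-C\eta)kR(v)\le(1+C\eta)kR(v_j)+2(\pi_j+5\log n)/\eta .$$
Now use (2.4). □

Let $\mathcal E_2\subset\mathcal E_1$ be the event in Lemma 3. Put
$$R_Q(t)=\int_Q\rho(v+t-g)f_0,\qquad h=\frac{J\log^4n}{n}\le\eta\tau^2 .$$

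LEMMA 4. *On $\mathcal E_2$, with probability at least $1-2n^{-5}$ given $\mathcal X_1$ and $\mathcal X_2$, the following hold for all $Q\in\mathcal Q$:*

*(i) $R_Q(T_Q)\le(1+C\eta)R_Q(0)+Cn^{-1}\log^3n$;*

*(ii) $|T_Q|\le C\tau$ and $K_Q(-\eta)>\min K_Q+1$;*

*(iii) $\nu_Q\{g>U+h\}\le\alpha+C\eta$ and $\nu_Q\{g>U-h\}\ge\alpha-C\eta$.*

PROOF. For an interval $I\subset\mathbb R$, let $N_Q(I)$ count the residuals of cell $Q$ in $I$, and let $kP_Q(I)$ be its conditional mean. For each $Q$, divide the line into at most $k$ intervals of $P_Q$-measure at most $1/k$. Apply Lemma 2 to the at most $Jk^2$ unions of consecutive intervals. Any $I$ lies between two such unions, possibly empty, whose measures differ by at most $2/k$. So, with the stated probability,
$$|N_Q(I)-kP_Q(I)|\le\eta kP_Q(I)+C\eta^{-2}\quad\text{for all }Q,I. \tag{2.6}$$

For $t\ge-\eta$ we have $v+t\ge g-2\eta$. Hence (2.1), (2.6) and Lemma 3 give
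$$K_Q(t)+\alpha(k+1)\int_Q(v-g)\hat f_0=(1+O(\eta))kR_Q(t)+O(\eta^{-2}).$$
Comparison with $t=0$ proves the bound in (i) for every $t$ with $K_Q(t)\le\min K_Q+1$. For such $t$, (2.4) yields
$$c\lambda_Q(|t|-\tau)\le R_Q(t)\le C\lambda_Q\tau+Cn^{-1}\log^3n .$$
Since $\lambda_Q\ge c/J$, we get $|t|\le C\tau$. This proves (ii).

By (ii), both $T_Q-h$ and $T_Q+h$ exceed $-\eta$, so $K_Q(T_Q\pm h)\ge K_Q(T_Q)-1$. Equivalently,
$$N_Q((T_Q,T_Q+h])\le ah+1,\qquad N_Q((T_Q-h,T_Q])\ge ah-1,$$
where $a=(1+O(\eta))\alpha k\lambda_Q$. On the other hand, (A2) gives
$$P_Q((T_Q,T_Q+h])\ge(1-C\eta)h\lambda_Q\nu_Q\{g>U+h\},$$
$$P_Q((T_Q-h,T_Q])\le(1+C\eta)h\lambda_Q\nu_Q\{g>U-h\}.$$
Insert these in (2.6) and divide by $kh\lambda_Q\ge c\eta^{-3}$ to obtain (iii). □

These lemmas and Theorem 1 lead to our main result.

THEOREM 2. *Assume (A1) and (A2). The following hold with constants that do not depend on the distribution in $\mathcal P$, on the candidates, or on $J\le J_0$.*

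*(a) Coverage:*
$$\max_{Q\in\mathcal Q}|\mathrm{miss}_Q(U)-\alpha|\le Cn^{-1/(p+2)},\qquad\frac1J\sum_{Q\in\mathcal Q}|\mathrm{miss}_Q(U)-\alpha|\le Cn^{-2/(p+2)}.$$

*(b) Accuracy: with probability at least $1-n^{-4}$,*
$$R(U)\le\Big(1+\frac C{\log n}\Big)\inf_j\Big\{R(u_j)+C\frac{\pi_j\log^2n}{n}\Big\}+C\frac{J\log^3n}{n}.$$

*(c) Realized coverage: with probability at least $1-n^{-4}$, for all $Q\in\mathcal Q$ and $h=Jn^{-1}\log^4n$,*
$$\nu_Q\{g>U+h\}-\frac C{\log n}\le\alpha\le\nu_Q\{g>U-h\}+\frac C{\log n}.$$

PROOF. Let $\mathcal E\subset\mathcal E_2$ be the event in Lemma 4, so that $P(\mathcal E^c)\le7n^{-5}$. Part (c) is Lemma 4(iii). For (b), sum Lemma 4(i) over the cells and use (2.5).

For (a), work on $\mathcal E_1$ and apply Theorem 1(i) conditionally:
$$E\Big[\int_Qf(x,U(x))\,dx\,\Big|\,\mathcal X_1,\mathcal X_2\Big]=\alpha\hat\lambda_Q(1-\theta_Q). \tag{2.7}$$
There are three errors to control.

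First, Lemmas 3 and 4(ii) give $E\theta_Q1_{\mathcal E_1}\le6n^{-5}$, while $\hat\lambda_Q\le2\tau^{-2}\le Cn\lambda_Q$ always.

Second, $U\ge g-2\eta$ on $\mathcal E_1$, and $\{U=g\}$ is almost surely a null set. Therefore
$$\Big|\int_Qf(x,U(x))\,dx-\lambda_Q\nu_Q\{U<g\}\Big|\le B\int_Q(g-U)_+ .$$

Third, each $N_{Q'}$ vanishes with conditional probability at most $\exp(-c\eta^{-4})$. Hence
$$E[\hat\lambda_Q\mid\mathcal X_1]=\tau^{-2}\int_Q\int_{\hat g(x)-\tau^2}^{\hat g(x)}f(x,y)\,dy\,dx+O(\lambda_Qn^{-5})=\lambda_Q+O\Big(\int_Qe+\lambda_Q\tau^2\Big).$$

Taking expectations in (2.7), we conclude that
$$\lambda_Q|\mathrm{miss}_Q(U)-\alpha|\le CE\Big[1_{\mathcal E}\int_Q(|U-g|+e)\Big]+C\lambda_Q\tau^2 .$$
On $\mathcal E$ the integrand is at most $C\tau$, which gives the first bound. For the second, sum over $Q$. The inequality in (b) holds on $\mathcal E$, and with $j=1$ it gives $\int_D|U-g|\le C\int_De+C\tau^2$. Lemma 1 completes the proof. □

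REMARK. We used only $\hat g\le g$ and Lemma 1. If $g$ is also nondecreasing, the DEA estimator lies between $\hat g$ and $g$, so it may replace $\hat g$ in Theorem 2.

We next show that the procedure loses nothing in the classical setting. For this we need

ASSUMPTION (A3). The boundary is twice continuously differentiable near a point $x_0\in D$, with negative definite Hessian. □

Let $S$ be the survival function of the limit law of $\tau^{-2}e_n(x_0)$ found by Jeong and Park (2004). Define $q_\alpha$ by $S(q_\alpha)=\alpha$; the proof below shows that it is unique and positive.

COROLLARY 1. *Assume (A1)–(A3). Take $J=J_0$ and the single candidate $\hat g$. Then*
$$U(x_0)=\hat g_n(x_0)+n^{-2/(p+2)}\{q_\alpha+o_P(1)\},\qquad P\{U(x_0)<g(x_0)\}\to\alpha .$$

PROOF. Constants may now depend on $g$. We use the rescaling of Jeong and Park. For $x$ near $x_0$ with tangent function $\ell$, map $(z,y)$ to $((z-x)/\tau,(y-\ell(z))/\tau^2)$. Let $x\to x_0$. On each bounded window, the intensity of the image of $\mathcal X_1$ converges in $L_1$ to the constant $f_0(x_0)$ under a paraboloid. The image therefore converges there in total variation to a Poisson process. If also $x'\to x_0$ and $|x-x'|/\tau\to\infty$, the two windows are eventually disjoint and the two limits are independent.

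Next we check that a bounded window determines $e(x)$. Apply (2.2) with $r=\tau$ at the vertices of $x+[-\tau,\tau]^p$. By concavity, $\hat g\ge\ell-M\tau^2$ on this cube with probability at least $1-C/M$. A supporting affine function $H$ of $\hat g$ at $x$ has $H(x)\le\ell(x)$, and so it satisfies
$$H(z)\ge\ell(z)-M\tau^2-M\tau|z-x|.$$
The points whose convex combination gives $(x,\hat g(x))$ lie on the graph of $H$ and below $g(z)\le\ell(z)-c|z-x|^2$. After rescaling they lie in a window depending only on $M$. The same argument applies to the limit process. Thus $\tau^{-2}e(x)$ and $\tau^{-2}e(x')$ are asymptotically independent, each with survival function $S$.

The function $S$ is continuous, because almost surely no hyperplane through $p+1$ Poisson points passes through a prescribed point. It is strictly decreasing on $(0,\infty)$. Indeed, for $0<s<t$, with positive probability no point lies above height $-s$ while $p+1$ points with heights in $(-t,-s)$ surround the origin.

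Let $Q$ be the cell containing $x_0$. Its side tends to zero, and its side divided by $\tau$ tends to infinity. Computing two moments, we find that $\nu_Q\{e>z\tau^2\}\to S(z)$ in probability for each $z$. Since $h=o(\tau^2)$, Theorem 2(c) gives $T_Q/\tau^2\to q_\alpha$ in probability.

Finally, $\hat g_n(x_0)$ is generated by at most $p+1$ observations. By exchangeability, $P\{\hat g_n(x_0)\ne\hat g(x_0)\}\le2k(p+1)/n\to0$. Both claims follow. □

**2.4. Limits on resolution.** Let $g_0$ be positive and twice continuously differentiable on $[0,1]^p$, with negative definite Hessian. Let $P_0$ be the uniform law under its graph. Take $B$ so large that $\mathcal P$ contains the uniform law under every concave $g$ with $g_0/2\le g\le g_0$.

Let $Q_n\subset D$ be cubes of side $r_n\ge0$ containing a fixed point $x_0$. Let $\xi_n$ be uniform on $Q_n$ and independent of the data. The case $r_n=0$ is inference at $x_0$. The following argument is in the spirit of Low (1997).

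THEOREM 3. *Let $[L_n,U_n]$ be any bands, possibly randomized. Suppose that one of the following holds under $P_0$:*

*(i) $r_n=O(\tau)$, and $P_0\{L_n(\xi_n)\ge\hat g_n(\xi_n)+q\tau^2\}\to1$ for some $q>0$;*

*(ii) $\{U_n(\xi_n)-L_n(\xi_n)\}_+=o_P(w_n)$, where $w_n=n^{-1}\max(r_n,\tau)^{-p}$.*

*Then $\inf_{P\in\mathcal P}P\{L_n(\xi_n)\le g(\xi_n)\le U_n(\xi_n)\}\to0$.*

PROOF. Constants may depend on $g_0$. In each case $P_s$ denotes the uniform law under a concave function $g_s\le g_0$. If $\int(g_0-g_s)=O(1/n)$, the likelihood ratio of $n$ observations under $P_s$ against $P_0$ is bounded.

(i) Let $\ell$ be the tangent function of $g_0$ at $x_0$, and put $g_s=\min(g_0,\ell-s\tau^2)$ for a large fixed $s$. The volume removed is at most $Cs^{(p+2)/2}/n$. So the event in (i) has probability tending to one under $P_s$ as well.

The function $g_s$ is affine within distance $c\sqrt s\,\tau$ of $Q_n$. By (2.2), $E_se_n(\xi_n)\le Cs^{-p/2}\tau^2$. On the event in (i), coverage requires $e_n(\xi_n)\ge q\tau^2$. The upper limit of the coverage probability is thus at most $Cs^{-p/2}/q$. Let $s\to\infty$.

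(ii) Put $r=\max(r_n,\tau)$. Take a smooth $\chi$ with values in $[0,1]$, equal to one on $[-1,1]^p$ and supported in $[-2,2]^p$. For $0\le s\le1$ set
$$g_s(x)=g_0(x)-csw_n\chi((x-x_0)/r).$$
Since $w_n\le r^2$, these functions are concave for small $c$. The volume removed is $O(1/n)$, and $g_s=g_0-csw_n$ on $Q_n$. Therefore
$$\int_0^1P_s\{L_n(\xi_n)\le g_s(\xi_n)\le U_n(\xi_n)\}\,ds\le CE_0\min\Big[1,\frac{\{U_n(\xi_n)-L_n(\xi_n)\}_+}{cw_n}\Big]\to0 .\qquad\square$$

With $r_n=0$, condition (i) holds for every equal-tailed interval that estimates the limit quantiles consistently at $P_0$. Hence no rule for the subsample size that makes subsampling consistent can also make it uniformly valid at a point. The same holds for the limits in Corollary 1, but by Theorem 2 these are uniformly valid on cells only logarithmically wider than $\tau$.

For a cell of $\mathcal Q$, the number $w_n$ is of order $J/n$. So (ii) shows that the last term in Theorem 2(b) is optimal up to its logarithm.

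## 3 Applications in practice

**3.1. Subsample size and correction factor.** Each existing method supplies a list of candidates when computed from $\mathcal X_1$, which holds a fraction $1-o(1)$ of the data.

* Subsampling gives $\hat g+(m/n_1)^{2/(p+2)}\hat q_m$ for $1\le m\le n_1$. Here $\hat q_m(x)$ is the upper $\alpha$-quantile of $\hat g(x)-\hat g_m^*(x)$, and $\hat g_m^*$ is the estimator from a random subsample of size $m$.
* The translation bootstrap gives $\hat g+\kappa\hat b$, where $\hat b$ is its uncorrected bias estimate and $\kappa\in\{0,1/n,\dots,n\}$.
* The plug-in method gives one limit for each pair of smoothing parameters on a grid.

These lists may be pooled.

COROLLARY 2. *Assume (A1) and (A2). Suppose there are at most $n^A$ candidates, where $A\ge1$. Take $\pi_1=\log2$, $\pi_j=\log(2n^A)$ for $j>1$, and $J=1$. Then $\mathrm{miss}_D(U)=\alpha+O(n^{-2/(p+2)})$. With probability at least $1-n^{-4}$,*
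$$\max\{R(v),R(U)\}\le\Big(1+\frac C{\log n}\Big)\min_jR(u_j)+CA\frac{\log^3n}{n}.$$

This follows from (2.5) and Theorem 2. The remainder is of smaller order than $n^{-2/(p+2)}$ for every $p$. Up to this remainder, the selected and truncated limit does asymptotically as well as the subsample size or factor one would choose knowing $g$. The criterion is the integrated loss $R$; we do not claim to minimize the coverage error at a single point. With $\alpha=1/2$, the corollary selects a bias correction in weighted $L_1$ loss.

**3.2. Adaptive bands.** Let $\mathcal F_1,\mathcal F_2,\dots$ be totally bounded subsets of $L_1(D)$, with covering numbers $N_i(\varepsilon)$. As candidates take $\hat g$, with $\pi_1=1$, and a minimal $2^{-l}$-net of $\mathcal F_i$ for all $i,l\ge1$. Give each member of that net the weight $\log N_i(2^{-l})+i+l$. The weights satisfy the condition in Step 1, so Theorem 2 applies.

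COROLLARY 3. *This limit satisfies Theorem 2(a) and (c) throughout $\mathcal P$. If moreover $g|_D\in\mathcal F_i$, then with probability at least $1-n^{-4}$,*
$$\int_D|U-g|\le C\inf_{l\ge1}\Big[2^{-l}+\{\log N_i(2^{-l})+i+l\}\frac{\log^2n}{n}\Big]+C\frac{J\log^3n}{n}.$$

The integrated width of the two-sided band obeys the same bound. For fixed $J$, the entropy estimates of Kolmogorov and Tikhomirov (1961) and Bronshtein (1976) give the following orders. One band attains them simultaneously over any countable collection of such classes, with constants depending on the class.

| Boundary on $D$ | Bound on $\log N(\varepsilon)$ | Bound on width |
|---|---|---|
| Hölder ball of smoothness $s$ | $\varepsilon^{-p/s}$ | $(n^{-1}\log^2n)^{s/(s+p)}$ |
| Additive and concave | $\varepsilon^{-1/2}$ | $(n^{-1}\log^2n)^{2/3}$ |
| Cobb–Douglas, bounded parameters | $\log(1/\varepsilon)$ | $n^{-1}\log^3n$ |

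In the last two cases the exponent does not depend on the number of inputs. If all the listed models are wrong, coverage is unaffected, and the width is still $O_P(n^{-2/(p+2)})$ because $\hat g$ is a candidate.

**3.3. Calibration without splitting.** The powers of $\log n$ above were chosen for short proofs, and we have not studied them numerically. For the convex-hull estimator itself there is a simpler rule that uses the whole sample.

Let $\hat g_{-i}$ be computed without $Z_i$. The residual $Y_i-\hat g_{-i}(X_i)$ is an additive form of the super-efficiency score of Andersen and Petersen (1993). Put
$$\hat\Lambda(t)=n^{-1}\#\{i:X_i\in D,\ Y_i-\hat g_{-i}(X_i)>t\},\qquad\tilde\lambda=\tau^{-2}\{\hat\Lambda(-\tau^2)-\hat\Lambda(0)\}.$$
Let $\tilde t$ be the smallest minimizer of $\alpha\tilde\lambda t+\hat\Lambda(t)$ over $t\ge0$. It estimates the upper $\alpha$-quantile of the errors that $\hat g_n$ actually makes on $D$.

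THEOREM 4. *Assume (A1) and (A2). For every $\varepsilon>0$, with probability tending to one uniformly over $\mathcal P$,*
$$\nu_D\{e_n>\tilde t+\varepsilon\tau^2\}-\varepsilon\le\alpha\le\nu_D\{e_n>\tilde t-\varepsilon\tau^2\}+\varepsilon .$$

PROOF. Put $\Lambda(t)=\int_D(e_n-t)_+f_0$. We first show that, for each fixed $M$ and uniformly over $\mathcal P$,
$$\sup_{|t|\le M\tau^2}|\hat\Lambda(t)-\Lambda(t)|=o_P(\tau^2). \tag{3.1}$$
The covariance calculation follows the method of Rogers and Wagner (1978).

Fix $t$ in this range. Let $I_i$ be the $i$th indicator counted by $\hat\Lambda(t)$, and let $I_i^j$ be the same indicator when $Z_j$ is deleted too. Let $d_i$ and $d_i^j$ be these variables minus their conditional means given all observations except $Z_i$. For $i\ne j$, the products $d_id_j^i$, $d_i^jd_j$ and $d_i^jd_j^i$ have mean zero. Hence
$$Ed_id_j=E(d_i-d_i^j)(d_j-d_j^i)\le P(I_i\ne I_i^j).$$

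Fix a set $\mathcal S$ of $\lfloor n/2\rfloor-1$ indices excluding $i$ and $j$, and let $\hat g_{\mathcal S}$ be the corresponding estimator. If $I_i\ne I_i^j$, then $X_i\in D$ and $Y_i>\hat g_{\mathcal S}(X_i)+t$. By Lemma 1 and (2.1), this event has probability $\sigma\le C(1+M)\tau^2$. In addition, deleting $Z_j$ must change $\hat g_{-i}(X_i)$, and at most $p+1$ observations have that property. Condition on $Z_i$ and the observations in $\mathcal S$. Exchangeability of the rest gives $P(I_i\ne I_i^j)\le2(p+1)\sigma/n$. Since $Ed_i^2\le\sigma$,
$$E\Big(n^{-1}\sum_id_i\Big)^2\le(2p+3)\sigma/n=o(\tau^4).$$

The conditional mean of $I_i$ is the probability that a new observation lies over $D$ and above $\hat g_{-i}+t$. By the same exchangeability argument, replacing $\hat g_{-i}$ by $\hat g_n$ changes it by at most $2(p+1)\sigma/n$ in $L_1$. After this replacement it equals $(1+o_P(1))\Lambda(t)$, by (2.1) and Lemma 1. Also $\Lambda(t)=O_P(\tau^2)$. This proves (3.1) at each $t$. Uniformity in $t$ follows from a finite grid, because $\hat\Lambda$ is monotone and $\Lambda$ is $\lambda_D$-Lipschitz.

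Since $e_n\ge0$, we have $\Lambda(-\tau^2)-\Lambda(0)=\lambda_D\tau^2$. Thus $\tilde\lambda=\lambda_D+o_P(1)$, and $\tilde t\le\hat\Lambda(0)/(\alpha\tilde\lambda)=O_P(\tau^2)$. Put $\delta=\varepsilon\tau^2$. By (3.1) and the minimality of $\tilde t$,
$$\delta\lambda_D\nu_D\{e_n>\tilde t+\delta\}\le\Lambda(\tilde t)-\Lambda(\tilde t+\delta)\le\alpha\lambda_D\delta+o_P(\tau^2).$$
This is the first inequality. The second is trivial when $\tilde t<\delta$. Otherwise it follows from
$$\delta\lambda_D\nu_D\{e_n>\tilde t-\delta\}\ge\Lambda(\tilde t-\delta)-\Lambda(\tilde t)\ge\alpha\lambda_D\delta-o_P(\tau^2).\qquad\square$$
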